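# The approximation threshold for learning determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Determinantal point processes (DPPs) are usually fitted by maximizing a nonconcave likelihood over a kernel matrix. The standard algorithms are designed to avoid diagonal kernels, which model no interaction between items. We determine how much an efficient algorithm can be guaranteed to gain by doing so. If the training sets have average size $k$, the best diagonal kernel is within $k$ nats per set of the maximum log-likelihood. Our main theorem is that coming within $(1-\varepsilon)k$ nats is NP-hard for every $\varepsilon>0$. The approximation threshold is therefore exactly one nat per observed item. We complement this with two guarantees valid on every data set: (a) the diagonal kernel approximates the negative log-likelihood within a factor of 2, where the previous guarantee was logarithmic; and (b) a new fixed-point iteration, followed by random rounding, has the optimal additive error up to a factor of 4 when rare and frequent items are mixed.

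## 1. Introduction

Determinantal point processes (DPPs) were introduced as a model of fermions (Macchi, 1975). In machine learning they have become a standard way to describe subsets whose items repel one another (Kulesza and Taskar, 2012). The repulsion is encoded in the off-diagonal entries of a kernel matrix. When the kernel is diagonal, the items are independent.

Our starting point is the work of Mariet and Sra (2015), whose Picard iteration learns a full kernel and increases the likelihood at every step. Like the EM method of Gillenwater et al. (2014), it was designed in part to escape the nearly diagonal estimates that projected gradient ascent produces. These methods and their successors (Kawashima and Hino, 2023) are local, while moment methods (Urschel et al., 2017) assume that the data come from a DPP. This leaves a basic question: if some DPP explains the data far better than independence does, can an efficient algorithm recover a fixed fraction of the improvement?

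The closest earlier work is by Grigorescu et al. (2022). For $n$ training sets on $N$ items, they proved that approximating the negative log-likelihood within a factor $1+\Omega(1/\log^9N)$ is NP-hard. They also showed that the diagonal kernel achieves the factor $(1+o(1))\log n$ in general. When all item frequencies are $O(1/N)$, as in their hard instances, it achieves $1+(1+o(1))/\log N$. These bounds still allow an algorithm that recovers nearly all of the improvement. More recently, Anzai and Hino (2026) gave conditions under which the diagonal kernel is optimal, and improved on it by matching negatively correlated pairs.

We answer the question in the negative. A DPP can gain at most one nat per observed item over the diagonal kernel. We prove that it is NP-hard to tell data on which almost this entire gain is available from data on which almost none of it is. In particular, for frequencies $O(1/N)$ the factor $1+1/\log N$ is optimal, including its leading constant.

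The main difficulty is that a kernel embeds the items in a space of arbitrary dimension, and we must exclude even a small gain. Our proof handles this with an interpolation inequality for log-determinants and never rounds the kernel to a combinatorial solution. The only hardness result it uses is that of Håstad (2001).

On the positive side, we improve the factor $\log n$ to 2. We also give a fixed-point algorithm with a global guarantee, whose error can be smaller than that of the diagonal kernel by an unbounded factor when some items are very frequent.

### 1.1. Background and problem setup

A *marginal kernel* is an $N\times N$ Hermitian matrix $K$ with $0\preceq K\preceq I$. Its DPP is the law $\mathcal P_K$ of a random subset of $\{1,\dots,N\}$ that contains each set $A$ with probability $\det K_A$. We use two standard formulas (Kulesza and Taskar, 2012):
$$
\mathcal P_K(Y)=|\det(K-I_{Y^c})|,\qquad \mathcal P_K(Y)=\frac{\det L_Y}{\det(I+L)}\ \text{ if } K=L(I+L)^{-1}. \tag{1.1}
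$$
Here $I_{Y^c}$ is the diagonal indicator matrix of the complement of $Y$.

Expanding $\prod_{i\in Y}(1+(z_i-1))$ gives the generating function
$$
\sum_Y\mathcal P_K(Y)\prod_{i\in Y}z_i=\det\bigl(I-K+K^{1/2}\operatorname{diag}(z)K^{1/2}\bigr).
$$
Write the $i$th column of $K^{1/2}$ as $\sqrt{K_{ii}}\,u_i$, where $u_i$ is a unit vector. Choosing $z_i=s/K_{ii}$ on $Y$ and $z_i=0$ elsewhere shows that, for every $s>0$,
$$
\mathcal P_K(Y)\le s^{-|Y|}\det\Bigl(I-K+s\sum_{i\in Y}u_iu_i^*\Bigr)\prod_{i\in Y}K_{ii}. \tag{1.2}
$$
If $K_{ii}=0$ for some $i\in Y$, both sides vanish.

### 1.2. Learning the kernel, and the diagonal baseline

The input is a list of training sets $Y_1,\dots,Y_n$, and $\mathbb E_Y$ denotes the average over this list. Let $p_i$ be the frequency of item $i$, and let $k=\sum_ip_i>0$ be the average set size. We wish to maximize
$$
\phi(K)=\mathbb E_Y\log\mathcal P_K(Y),
$$
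and we denote the maximum by $\phi_{\max}$. Our upper bounds hold for complex kernels and the kernels we construct are real, so all results apply to both versions of the problem.

The best diagonal kernel is $\operatorname{diag}(p)$. Its value is
$$
\phi_0=\sum_i\bigl(p_i\log p_i+(1-p_i)\log(1-p_i)\bigr).
$$
Put $h=\sum_ip_i\log p_i$ and $\psi(K)=\sum_i(p_i\log K_{ii}-K_{ii})$. The log-sum inequality gives
$$
\psi(K)\le h+k\log(\operatorname{tr}K/k)-\operatorname{tr}K\le h-k. \tag{1.3}
$$
Since $-p\le(1-p)\log(1-p)\le-p+p^2$, we also have
$$
h-k\le\phi_0\le h-k+\sum_ip_i^2. \tag{1.4}
$$

**Proposition 1.1.** *For every data set and every kernel $K$,*
$$
\phi(K)\le\psi(K)+k\le\phi_0+k\qquad\text{and}\qquad 2\phi(K)\le\phi_0 .
$$
*Thus $\phi_0\ge\phi_{\max}-k$ and $|\phi_0|\le2|\phi_{\max}|$.*

*Proof.* For the first claim, take $s=1$ in (1.2), use $\log\det X\le\operatorname{tr}(X-I)$, and apply (1.3) and (1.4).

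For the second, consider row $i$ of $K-I_{Y^c}$. Its squared norm is $(K^2)_{ii}\le K_{ii}$ if $i\in Y$, and $((I-K)^2)_{ii}\le1-K_{ii}$ otherwise. By Hadamard's inequality,
$$
\mathcal P_K(Y)^2\le\prod_{i\in Y}K_{ii}\prod_{i\notin Y}(1-K_{ii}).
$$
The right side is the probability of $Y$ under a diagonal kernel, so its average logarithm is at most $\phi_0$. ∎

The additive bound is essentially that of Grigorescu et al. (2022). The factor 2 resembles an entropy bound of Anari et al. (2018), and it is attained on the data $\{1\},\{2\}$. By the monotonicity theorem of Mariet and Sra (2015), the Picard iteration with unit step inherits both guarantees from any starting point with log-likelihood at least $\phi_0$.

## 2. Hardness of beating the diagonal kernel

**Theorem 2.1.** *Fix a sufficiently large power of four, $k$. Given training sets of size exactly $k$ with all $p_i\le2k/N$, it is NP-hard to distinguish between the following cases.*

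- **Yes:** *some real $L\succ0$ has log-likelihood at least $\phi_0+k-1$.*
- **No:** *every Hermitian marginal kernel $K$ satisfies $\phi(K)\le\phi_0+11\,k^{41/42}$.*

**Corollary 2.2.** *Let $0<\varepsilon<1$, and let $k$ be a sufficiently large fixed power of four. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee any one of the following for the kernel $K$ that it returns on such data:*

- (a) $\phi(K)\ge\phi_{\max}-(1-\varepsilon)k$;
- (b) $\phi(K)-\phi_0\ge\varepsilon(\phi_{\max}-\phi_0)$;
- (c) $|\phi(K)|\le\bigl(1+\frac{1-\varepsilon}{\log N}\bigr)|\phi_{\max}|$.

*Proof.* In the Yes case, (1.4) gives $|\phi_{\max}|\le|h|+1\le k\log(N/k)+1\le k\log N$, so (c) implies (a). Both (a) and (b) then imply $\phi(K)\ge\phi_0+\varepsilon k-1$. For large $k$, evaluating $\phi(K)$ distinguishes the two cases. ∎

The proof of Theorem 2.1 has two ingredients. The first is a family of training sets built from independent random *packets* of items, such that in the No case a kernel cannot tell the packets apart (Lemma 2.4). The second is an inequality showing that such packets span no more volume than random vectors would, which costs one nat per item (Lemma 2.5).

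### 2.1. Construction of the training data

Write $k=q^2$, where $q\ge32$ is a power of two, and set $\delta=q^{-9}$. Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Let $\Lambda$ be the set of the $k$ affine functions $\lambda(t)=\lambda_0+\lambda_1t$ on $\mathbb F$.

A *check* is a vector $\alpha=(\alpha_t)_{t\in\mathbb F}$ over $\mathbb F$ that has exactly three nonzero entries and satisfies $\sum_t\alpha_t\lambda(t)=0$ for all $\lambda\in\Lambda$. The values of a uniform $\lambda$ at two different positions are independent and uniform. Hence the vectors that annihilate $\Lambda$ and are supported in a given triple of positions are zero and $q-1$ checks.

We reduce from the following constraint problem. The proof of the lemma is in Appendix A.

**Lemma 2.3.** *Consider systems of $M\ge6k$ constraints. Each constraint $e$ specifies, for every position $t\in\mathbb F$, a variable $x_t(e)$ and a shift $c_t(e)\in\mathbb F$. Each variable occurs at only one position. It is NP-hard to distinguish between the following cases.*

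**Yes:** *There are values $\sigma(x)\in\mathbb F$ and functions $\lambda_e\in\Lambda$ such that all but a fraction $q^4\delta$ of the constraints satisfy*
$$
\sigma(x_t(e))=\lambda_e(t)+c_t(e)\quad\text{for all }t. \tag{2.1}
$$

**No:** *For every check $\alpha$ with support $\{t_1,t_2,t_3\}$, and all complex functions $f_j$ on the variables with $|f_j|\le1$,*
$$
\Bigl|\mathbb E_e\,\chi\Bigl(\sum_t\alpha_tc_t(e)\Bigr)\prod_{j=1}^3f_j(x_{t_j}(e))\Bigr|\le72\delta. \tag{2.2}
$$

Given such a system, we take as items the $N=Mk$ pairs $(e,\lambda)$ with $\lambda\in\Lambda$. For a variable $x$ at position $t$, let $\Gamma(x)$ be the set of constraints containing it, and let $d_x=|\Gamma(x)|$. For $y\in\mathbb F$ and $e\in\Gamma(x)$, define the packet
$$
S(x,y,e)=\{(e,\lambda):\lambda(t)+c_t(e)=y\}.
$$
Each packet has $q$ items. For fixed $x$, packets with different values of $y$ are disjoint.

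For every variable $x$ and every tuple $(e_y)_{y\in\mathbb F}$ of constraints in $\Gamma(x)$, we include the training set
$$
Y=\bigcup_{y\in\mathbb F}S(x,y,e_y)
$$
with multiplicity $\lceil M^q/d_x^{q-1}\rceil$. This use of packets adapts the partition systems of Feige (1998).

Every training set has size $k$. The variable $x$ contributes between $M^qd_x$ and $(1+1/M)M^qd_x$ sets, and $\sum_xd_x=qM$. The data therefore have polynomial size.

A uniformly random training set is obtained by drawing $x$ and then drawing the $e_y$ independently and uniformly from $\Gamma(x)$. The probability of $x$ is at most $(1+1/M)d_x/(qM)$. Writing $\mathbb E_x$ for this law, we get for every $f\ge0$
$$
\mathbb E_x\,\mathbb E_{e\in\Gamma(x)}f(x,e)\le(1+1/M)\,\mathbb E_{t,e}f(x_t(e),e), \tag{2.3}
$$
where $t$ and $e$ are uniform on the right. In particular, $p_i\le(1+1/M)/M\le2k/N$. By (1.4),
$$
\phi_0\le-k\log M-k+3k/M\le-k\log M-k+\tfrac12. \tag{2.4}
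$$

### 2.2. Likelihood analysis

For a kernel $K$ with unit vectors $u_i$ as in (1.2), define
$$
B_{x,y}=\mathbb E_{e\in\Gamma(x)}\sum_{i\in S(x,y,e)}u_iu_i^* .
$$
Our first lemma says that no measurement dominated by $K$ can recover $y$ from a vector of the packet. It is a soundness statement of the kind studied for games with entangled provers (see, e.g., Dinur et al., 2015). Here the bound on $\operatorname{tr}K$ permits a direct proof.

**Lemma 2.4.** *Assume (2.2) and $\operatorname{tr}K\le4k$. Let $E_{x,y}\succeq0$ be matrices with $\sum_yE_{x,y}\preceq K$ for every $x$. Then*
$$
\mathbb E_x\sum_y\operatorname{tr}(E_{x,y}B_{x,y})\le3kq^{-1/3}.
$$

*Proof.* Put $\tau=\operatorname{tr}K$. For a uniformly random item $(e,\lambda)$, let
$$
F_t=E_{x_t(e),\,\lambda(t)+c_t(e)},\qquad \bar F=\frac1q\sum_tF_t.
$$
By (2.3), the quantity to be bounded is at most
$$
(1+1/M)\,k\,\mathbb E\,u_{(e,\lambda)}^*\bar Fu_{(e,\lambda)}\le(1+1/M)\,k\,\bigl(\mathbb E\operatorname{tr}\bar F^3\bigr)^{1/3}.
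$$
Since $(1+1/M)24^{1/3}<3$, it suffices to show that $\mathbb E\operatorname{tr}\bar F^3\le24/q$. We expand
$$
q^3\,\mathbb E\operatorname{tr}\bar F^3=\sum_{t_1,t_2,t_3}\mathbb E\operatorname{tr}(F_{t_1}F_{t_2}F_{t_3}).
$$

*Repeated positions.* Given $e$, the matrices $F_t$ are pairwise independent, with $0\preceq F_t\preceq I$ and $\mathbb E_\lambda F_t\preceq K/q$. Each of the $q$ terms with three equal positions is therefore at most $\tau/q$. There are at most $3q^2$ terms with exactly two equal positions. Each has the form $\mathbb E\operatorname{tr}(F_s^2F_t)$ with $s\ne t$, and is at most $\tau/q^2$. Together these terms contribute at most $4\tau$.

*Distinct positions.* Let $\hat E_x(\beta)=\sum_y\chi(\beta y)E_{x,y}$, so that $E_{x,y}=q^{-1}\sum_\beta\chi(\beta y)\hat E_x(\beta)$. Averaging over $\lambda$ gives
$$
\mathbb E\operatorname{tr}(F_{t_1}F_{t_2}F_{t_3})
=q^{-3}\sum_\alpha\mathbb E_e\,\chi\Bigl(\sum_t\alpha_tc_t(e)\Bigr)\operatorname{tr}\prod_{j=1}^3\hat E_{x_{t_j}(e)}(\alpha_{t_j}),
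$$
where $\alpha$ ranges over zero and the $q-1$ checks supported on $\{t_1,t_2,t_3\}$. Since $0\preceq\hat E_x(0)\preceq K\preceq I$, the summand $\alpha=0$ has modulus at most $\tau$.

For the other summands, work in an eigenbasis of $K$, with eigenvalues $\kappa_a$. By positivity and Cauchy–Schwarz,
$$
|\hat E_x(\beta)_{ab}|\le\sum_y\sqrt{(E_{x,y})_{aa}(E_{x,y})_{bb}}\le\sqrt{\kappa_a\kappa_b}.
$$
Expand the trace in matrix entries and apply (2.2) to each product. This bounds the summand of a check by $72\delta\sum_{a,b,c}\kappa_a\kappa_b\kappa_c=72\delta\tau^3$. Since $72q\delta\tau^2\le1152q^{-4}\le1$, each triple of distinct positions contributes at most $2\tau/q^3$ in modulus.

Altogether $\mathbb E\operatorname{tr}\bar F^3\le6\tau/q^3\le24/q$. ∎

The second lemma is the analytic core. Its proof combines a leave-one-out resolvent argument, familiar from random matrix theory (Silverstein and Bai, 1995), with an interpolation in the manner of Guerra (2003). Neither the ambient dimension nor the number of possible packets appears in the bound.

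**Lemma 2.5.** *Let $(A_y)_{y\in\mathbb F}$ be independent random positive semidefinite matrices, each taking finitely many values, with rank at most $q$ and trace $q$. Put $A=\sum_yA_y$ and $B_y=\mathbb EA_y$. Let $0<\gamma\le1$ and $0\preceq R\preceq(1+\gamma)^{-1}I$, and define*
$$
\rho=\sum_y\operatorname{tr}(RB_yRB_y),\qquad \mathcal E=2\gamma k+2\gamma^{-2}\sqrt{k\rho}.
$$
*Then*
$$
\limsup_{s\to\infty}\Bigl(\mathbb E\log\det(I-R+sA)-k\log s\Bigr)\le-\operatorname{tr}R+\mathcal E .
$$

*Proof.* Split $B_y=B_y'+B_y''$ into its spectral parts with eigenvalues at most $\gamma^2$ and greater than $\gamma^2$, respectively. Let $B'=\sum_yB_y'$ and $B''=\sum_yB_y''$. For $s\ge0$ put
$$
\theta=\frac1{1+s},\qquad X=I-R+\theta B'+sA,\qquad f(s)=\mathbb E\log\det X.
$$
Let $G=X^{-1}$ and $G_y=(X-sA_y)^{-1}$. The assumption on $R$ gives
$$
0\preceq G\preceq G_y\preceq(I-R)^{-1}\preceq\tfrac2\gamma I,\qquad (I-R)^{-1}\preceq I+\tfrac2\gamma R. \tag{2.5}
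$$
Differentiating, we obtain
$$
f'(s)=\sum_y\mathbb E\bigl[\operatorname{tr}(A_yG)-\theta^2\operatorname{tr}(B_y'G)\bigr].
$$

Write $A_y=VV^*$, where $V$ has $q$ columns, and let $H=V^*G_yV$. By Woodbury's identity, $V^*GV=H(I+sH)^{-1}$. For $a\ge0$ we have $a/(1+sa)\le\theta^2(s+a)$, because this rearranges to $s(1-a)^2\ge0$. Applying this to the $q$ eigenvalues of $H$ yields
$$
\operatorname{tr}(A_yG)\le\theta^2\bigl(sq+\operatorname{tr}(A_yG_y)\bigr).
$$
The matrices $A_y$ and $G_y$ are independent, so
$$
f'(s)\le\theta^2\Bigl(sk+\sum_y\mathbb E\operatorname{tr}\bigl(B_y'(G_y-G)\bigr)+\sum_y\mathbb E\operatorname{tr}(B_y''G_y)\Bigr). \tag{2.6}
$$

The matrix $G_y-G$ is positive semidefinite, has rank at most $q$, and has norm at most $2/\gamma$. Since $B_y'\preceq\gamma^2I$, the first sum in (2.6) is at most $2\gamma k$.

By (2.5), the second sum is at most $\operatorname{tr}B''+\frac2\gamma\sum_y\operatorname{tr}(RB_y'')$. Now $B_y''$ has rank at most $q/\gamma^2$ and satisfies $0\preceq B_y''\preceq B_y$. Two applications of Cauchy–Schwarz give
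$$
\sum_y\operatorname{tr}(RB_y'')\le\frac{\sqrt q}\gamma\sum_y\|R^{1/2}B_yR^{1/2}\|_F\le\frac{\sqrt{k\rho}}\gamma .
$$
Hence $f'(s)\le\theta^2(sk+\operatorname{tr}B''+\mathcal E)$.

Finally, $f(0)=\log\det(I-R+B')\le\operatorname{tr}B'-\operatorname{tr}R$, and $\operatorname{tr}B'+\operatorname{tr}B''=k$. Integrating from $0$ to $s$, and using $\int_0^\infty\theta^2\,ds=1$, gives
$$
f(s)\le k-\operatorname{tr}R+\mathcal E+k\Bigl(\log(1+s)-\frac s{1+s}\Bigr).
$$
Since $I-R+sA\preceq X$, the lemma follows on letting $s\to\infty$. ∎

We can now complete the reduction.

**Proof (Thm. 2.1).** *The Yes case.* Give the item $(e,\lambda)$ the color $\lambda+\lambda_e\in\Lambda$. There are $k$ colors, each with $M$ items, and the items of a packet have distinct colors.

Suppose that $e$ satisfies (2.1) and that $x=x_t(e)$. Since $\mathbb F$ has characteristic two, every color in $S(x,y,e)$ takes the value $y+\sigma(x)$ at $t$. So if all the $e_y$ satisfy (2.1), the training set contains each color exactly once. By (2.3) and a union bound, this fails for at most a fraction $2q^5\delta=2/k^2$ of the training sets.

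Let $b=1/(8k)$. Take $L$ block diagonal, with the block $(b^{-1}\mathbf 1\mathbf 1^\top+bI)/M$ on each color class. Then
$$
\det(I+L)\le\bigl((1+b/M)^M(1+1/b)\bigr)^k\le b^{-k}\exp(1/4).
$$
A set containing each color once has $\det L_Y\ge(bM)^{-k}$. Every training set has $\det L_Y\ge(b/M)^k$, because $L\succeq(b/M)I$. The log-likelihood is therefore at least
$$
-k\log M-\frac14-\frac2{k^2}\cdot2k\log(8k)\ge-k\log M-\frac12.
$$
By (2.4), this is at least $\phi_0+k-1$.

*The No case.* Let $K$ be a kernel with $\phi(K)>-\infty$. If $\operatorname{tr}K>4k$, then Proposition 1.1, (1.3) and (1.4) give
$$
\phi(K)\le h+k(\log4-3)<h-k\le\phi_0.
$$
We may thus assume $\operatorname{tr}K\le4k$.

Put $\gamma=(3q^{-1/3})^{1/7}\le1$. For each variable $x$ we shrink $K$ slightly, by setting
$$
B_x=\sum_yB_{x,y},\qquad T_x=(1+\gamma)I+\gamma K^{1/2}B_xK^{1/2},\qquad R_x=K^{1/2}T_x^{-1}K^{1/2}.
$$
Then $0\preceq R_x\preceq K/(1+\gamma)$. Since $I-T_x^{-1}\preceq T_x-I$ and $\operatorname{tr}B_x=k$, little trace is lost:
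$$
\operatorname{tr}K-\operatorname{tr}R_x\le\gamma\bigl(\operatorname{tr}K+\operatorname{tr}(K^2B_x)\bigr)\le5\gamma k. \tag{2.7}
$$

The purpose of the shrinking is that the matrices $E_{x,y}=\gamma R_xB_{x,y}R_x$ satisfy the hypothesis of Lemma 2.4. Indeed,
$$
\sum_yE_{x,y}=K^{1/2}T_x^{-1}\bigl(\gamma K^{1/2}B_xK^{1/2}\bigr)T_x^{-1}K^{1/2}\preceq R_x\preceq K.
$$
For $\rho_x=\sum_y\operatorname{tr}(R_xB_{x,y}R_xB_{x,y})$, that lemma gives $\gamma\,\mathbb E_x\rho_x\le\gamma^7k$, that is,
$$
\mathbb E_x\rho_x\le\gamma^6k. \tag{2.8}
$$

Now condition on $x$. The matrices $A_y=\sum_{i\in S(x,y,e_y)}u_iu_i^*$ are independent, with rank at most $q$, trace $q$, and mean $B_{x,y}$. Take logarithms in (1.2), replace $I-K$ by the larger matrix $I-R_x$, and apply Lemma 2.5. Averaging over $x$ gives
$$
\phi(K)\le\sum_ip_i\log K_{ii}-\mathbb E_x\operatorname{tr}R_x+2\gamma k+2\gamma^{-2}\,\mathbb E_x\sqrt{k\rho_x}.
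$$
By (2.7), (2.8) and Jensen's inequality, the right side is at most $\psi(K)+9\gamma k$. By (1.3) and (1.4), $\psi(K)\le\phi_0$. Since $9\gamma k=9\cdot3^{1/7}k^{41/42}\le11k^{41/42}$, the theorem follows. ∎

## 3. A fixed-point algorithm with a global guarantee

All items in our hard instances are rare. An item that is almost always present adds nearly 1 to $k$, although it is easy to predict. A finer scale for the error is therefore
$$
v=\sum_im_i,\qquad m_i=\min(p_i,1-p_i).
$$
On this scale the diagonal kernel can be arbitrarily bad. If the data consist of $\{1\}$ with frequency $p<1/2$ and $\{2\}$ with frequency $1-p$, a rank-one projection fits them exactly. The diagonal kernel loses more than $p\log(1/p)=\frac v2\log(1/p)$. We now show that an error of $O(v)$ is always achievable.

Items with $p_i\in\{0,1\}$ are fitted exactly by a diagonal entry, and deleting them cannot decrease the likelihood of any kernel. We therefore assume that all $m_i\ge1/n$.

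Let $\mathcal F=\{i:p_i>1/2\}$ be the set of *frequent* items, and call the others *rare*. For a training set $Y$, put $Z=Y\triangle\mathcal F$. Item $i$ lies in $Z$ with frequency $m_i$, so $\mathbb E_Y|Z|=v$.

A pair is *mixed* if it consists of one rare and one frequent item, and $\sum'$ denotes a sum over ordered mixed pairs. A symmetric nonnegative matrix $W$ is *admissible* if $W_{ii}=m_i^2$ and its off-diagonal entries vanish outside the mixed pairs. For such a $W$, the function
$$
\frac12\sum_{i,j\in Z}c_iW_{ij}c_j-\sum_{i\in Z}\log c_i \tag{3.1}
$$
is strictly convex and coercive in the variables $\log c_i$. At its minimizer, the matrix $X^Z=(c_iW_{ij}c_j)_{i,j\in Z}$ is doubly stochastic. We call $X^Z$ the *scaling* of $W_Z$, extend it by zero, and define
$$
\Omega_Z(W)=-2\sum_{i\in Z}\log c_i,\qquad \Psi(W)=\frac12\mathbb E_Y\Omega_Z(W)-\frac12{\sum}'W_{ij}.
$$
The function $\Psi$ serves as a surrogate for the log-likelihood. The algorithm maximizes it and then rounds the result.

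> **Algorithm 1. Scaling iteration**
>
> 1. Set $W_{ij}=m_im_j/v$ on mixed pairs.
> 2. Repeat $J=\lceil1+\log N\rceil$ times: compute the scalings $X^Z$, then set $W_{ij}\leftarrow\mathbb E_YX^Z_{ij}$ on mixed pairs.
> 3. For rare $i$ and frequent $j$, draw independent $\Xi_{ij}\sim\mathcal N(0,W_{ij})$. Set all other entries of $\Xi$ to zero.
> 4. Return $L=(I+\Xi)D(I+\Xi)^\top$, where $D$ is diagonal, with $D_{ii}=m_i$ for rare $i$ and $D_{ii}=1/m_i$ for frequent $i$.

### 3.1. Convergence and approximation analysis

**Theorem 3.1.** *Algorithm 1 runs in polynomial time, and on every data set its output has expected log-likelihood at least $\phi_{\max}-4v$.*

On the instances of Theorem 2.1 we have $v=k$, so the constant 4 cannot be lowered below 1 unless $\mathrm{NP}=\mathrm{RP}$. Moreover, $|\phi_{\max}|\ge|\phi_0|/2\ge\frac v2\log(1/\max_im_i)$. The expected approximation factor is thus at most $1+8/\log(1/\max_im_i)$, whereas the diagonal kernel has factor 2 in the example above.

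The proof rests on three lemmas. The first follows the analysis of alternating minimization by Csiszár and Tusnády (1984).

**Lemma 3.2.** *For every admissible $\widetilde W$, the matrix $W$ produced by Step 2 satisfies $\Psi(W)\ge\Psi(\widetilde W)-v/2$.*

*Proof.* Let $\mathrm{KL}(P\|Q)=\sum_{i,j}\bigl(P_{ij}\log(P_{ij}/Q_{ij})-P_{ij}+Q_{ij}\bigr)$. Each summand is nonnegative and jointly convex. Write $\mathrm{KL}'$ for the same sum over mixed pairs. For every admissible $W$, and every doubly stochastic $P$ indexed by $Z$ that vanishes where $W$ does,
$$
\sum_{i,j\in Z}P_{ij}\log(W_{ij}/P_{ij})=\Omega_Z(W)-\mathrm{KL}(P\|X^Z). \tag{3.2}
$$
Consequently $2\Psi(W)$ is the maximum of
$$
\mathbb E_Y\sum_{i,j\in Z}P^Z_{ij}\log(W_{ij}/P^Z_{ij})-{\sum}'W_{ij}
$$
over doubly stochastic matrices $P^Z$, and it is attained at $P^Z=X^Z$. With these $P^Z$ fixed, the update in Step 2 maximizes the same expression over $W$. So $\Psi$ never decreases.

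Let $\widetilde X^Z$ be the scalings of $\widetilde W$, and put $\bar X=\mathbb E_Y\widetilde X^Z$. Consider one update $W\mapsto W^+$. The iterates stay positive on every mixed pair contained in some $Z$, so we may apply (3.2) with $P=\widetilde X^Z$ to both $\widetilde W$ and $W$. Subtracting gives
$$
\Omega_Z(\widetilde W)-\Omega_Z(W)={\sum}'\widetilde X^Z_{ij}\log(\widetilde W_{ij}/W_{ij})-\mathrm{KL}(\widetilde X^Z\|X^Z).
$$
By convexity, the average of the last divergence is at least $\mathrm{KL}'(\bar X\|W^+)$. Therefore
$$
2\Psi(\widetilde W)-2\Psi(W)\le\mathrm{KL}'(\bar X\|W)-\mathrm{KL}'(\bar X\|\widetilde W)-\mathrm{KL}'(\bar X\|W^+).
$$
Drop the middle term and sum over the $J$ updates. By monotonicity, the final gap is at most $\mathrm{KL}'(\bar X\|W^0)/(2J)$, where $W^0$ is the initial matrix.

The $i$th row and column of $\bar X$ both sum to $m_i$. In particular $\bar X_{ij}/W^0_{ij}\le v/m_j$ on mixed pairs. Since also $\sum'W^0_{ij}\le v$,
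$$
\mathrm{KL}'(\bar X\|W^0)\le\sum_jm_j\log(v/m_j)+v\le v(1+\log N)\le vJ.\qquad∎
$$

**Lemma 3.3.** *Some admissible $\widetilde W$ satisfies $\Psi(\widetilde W)\ge\phi_{\max}-v$.*

*Proof.* Let $K$ maximize $\phi$. We first recall why $K_{ii}=p_i$ (Brunel et al., 2017; Grigorescu et al., 2022). Multiplying the probabilities of all sets containing $i$ by $z>0$, and renormalizing, gives another DPP. When $L$ exists, this rescales one of its rows and the matching column, and the general case follows by compactness. The derivative of the log-likelihood at $z=1$ is $p_i-K_{ii}$, which must vanish.

Set $\widetilde W_{ij}=|K_{ij}|^2$ on mixed pairs. From $K^2\preceq K$ we get $\sum_{j\ne i}|K_{ij}|^2\le p_i(1-p_i)\le m_i$, and hence $\sum'\widetilde W_{ij}\le v$.

The probability of $Y$ is at most the probability of agreeing with $Y$ on $Z$, which is $|\det(K_Z-I_{Z\cap\mathcal F})|$. Negating the frequent rows turns this matrix into $H+Q$. Here $H=K_{Z\setminus\mathcal F}\oplus(I-K_{Z\cap\mathcal F})\succeq0$ has diagonal entries $m_i$. The matrix $Q$ is skew-Hermitian, with zero diagonal and $|Q_{ij}|^2=\widetilde W_{ij}$ for $i\neq j$.

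Let $C=\operatorname{diag}(c)$, where $c$ scales $\widetilde W_Z$, and let $a_j+\mathrm ib_j$ be the eigenvalues of $C^{1/2}(H+Q)C^{1/2}$. Passing to a Schur triangular form shows that
$$
a_j\ge0,\qquad\sum_ja_j=\sum_{i\in Z}c_im_i,\qquad\sum_jb_j^2\le\|C^{1/2}QC^{1/2}\|_F^2=\sum_{i\in Z}(1-c_i^2m_i^2).
$$
For $a\ge0$ we have $\log|a+\mathrm ib|\le a+|b|-1\le a+(b^2-1)/2$. Summing over the eigenvalues,
$$
\log\mathcal P_K(Y)-\tfrac12\Omega_Z(\widetilde W)\le\sum_{i\in Z}\bigl(c_im_i-\tfrac12c_i^2m_i^2\bigr)\le\tfrac12|Z|.
$$
Averaging over $Y$ gives $\phi_{\max}\le\Psi(\widetilde W)+\frac12\sum'\widetilde W_{ij}+\frac v2\le\Psi(\widetilde W)+v$. ∎

The last lemma uses two ideas from the approximation of permanents: Gaussian determinants (Barvinok, 1999) and matrix scaling (Linial et al., 2000).

**Lemma 3.4.** *For every admissible $W$, Steps 3 and 4 give expected log-likelihood at least $\Psi(W)-2.14\,v$.*

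*Proof.* The frequent rows and the rare columns of $I+\Xi$ are coordinate vectors. A minor with row set $Y$ therefore vanishes unless its column set is $(Y\setminus S)\cup T$, with $S\subseteq Z\setminus\mathcal F$, $T\subseteq Z\cap\mathcal F$ and $|S|=|T|$. In that case it equals $\pm\det\Xi_{S,T}$. By Cauchy–Binet,
$$
\det L_Y\prod_{j\in\mathcal F}m_j=\pi(Z):=\sum_{S,T}(\det\Xi_{S,T})^2\prod_{i\in Z\setminus(S\cup T)}m_i .
$$
So $Y$ has probability $\pi(Z)/\sum_{Z'}\pi(Z')$, where $Z'$ runs over all subsets of the items.

The mean $\mu(Z)=\mathbb E\pi(Z)$ is a sum over the matchings of mixed pairs in $Z$. A matched pair has weight $W_{ij}$, and an unmatched item has weight $m_i$. By Jensen's inequality,
$$
\mathbb E\log\sum_{Z'}\pi(Z')\le\log\Bigl(\prod_i(1+m_i)\prod_{i<j}(1+W_{ij})\Bigr)\le v+\frac12{\sum}'W_{ij}. \tag{3.3}
$$

As a function of one row of $\Xi$, $\pi(Z)$ is a positive constant plus a positive semidefinite quadratic form. Divided by its mean over that row, it is a convex combination of $1$ and squares of standard Gaussians. For a standard Gaussian $\xi$ we have $\mathbb E\log\xi^2>-1.28$. By concavity, replacing $\pi(Z)$ by its mean over the row raises its expected logarithm by at most $1.28$.

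This mean has the same form in each remaining row, so the argument can be repeated. It applies equally to columns. Using whichever of $Z\setminus\mathcal F$ and $Z\cap\mathcal F$ is smaller, we obtain
$$
\mathbb E\log\pi(Z)\ge\log\mu(Z)-0.64|Z|. \tag{3.4}
$$

Finally, consider a permutation that contributes to the permanent of $W_Z$. It determines two matchings, formed by the arcs leaving rare items and by the arcs leaving frequent items. In both, the unmatched items are its fixed points. This map is injective and preserves weights, so $\mu(Z)^2\ge\operatorname{per}W_Z$.

The van der Waerden inequality (Egorychev, 1981; Falikman, 1981) states that an $r\times r$ doubly stochastic matrix has permanent at least $r!/r^r\ge\exp(-r)$. Applying it to $X^Z$ gives
$$
2\log\mu(Z)\ge\Omega_Z(W)-|Z|. \tag{3.5}
$$
Averaging (3.4) and (3.5) over $Y$ and subtracting (3.3) proves the lemma. ∎

**Proof (Thm. 3.1).** The three lemmas bound the expected error by $(0.5+1+2.14)v=3.64v$ when the scalings are exact. Section 3.2 shows that scalings accurate enough to keep the error below $4v$ can be computed in polynomial time. ∎

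### 3.2. Iteration cost

We count arithmetic operations and Gaussian samples. There are $O(\log N)$ iterations, each of which solves $n$ scaling problems.

The scaling factors satisfy $c_i\le1/m_i\le n$ and $c_i=1/\sum_jW_{ij}c_j\ge1/(nN)$. On this box, (3.1) is smooth and strongly convex in the variables $\log c_i$, with constants polynomial in $n$ and $N$. Projected gradient descent therefore finds $c$ to relative error $\varepsilon$ in $\operatorname{poly}(n,N,\log(1/\varepsilon))$ operations.

A relative error $O(\varepsilon)$ in the mixed entries of an iterate changes $\Psi$ and $\mathrm{KL}'(\bar X\|\cdot)$ by $O(\varepsilon v)$. The bound of Lemma 3.2 then changes by $O(J\varepsilon v)$, so it suffices to take $\varepsilon$ to be a small constant multiple of $1/J$.

## 4. Conclusions and future work

We determined the additive approximation threshold for maximum-likelihood learning of DPPs. It is one nat per observed item, and the diagonal kernel attains it. Unless $\mathrm P=\mathrm{NP}$, any theorem showing that EM, the Picard iteration or another method recovers a fixed fraction of the possible gain in polynomial time must make assumptions about the data. When rare and frequent items are mixed, off-diagonal entries can be worth far more than $v$, and the scaling iteration captures all but $O(v)$ of their value.

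Theorem 2.1 is asymptotic in $k$. We did not optimize the exponent $41/42$, and the result gives no bound for the small set sizes common in applications. Two further constants are not determined here: the optimal multiple of $v$, which lies between 1 and 4, and the optimal multiplicative factor on unrestricted data, which is at most 2.

## A. Proof of Lemma 2.3

We use the following theorem of Håstad (2001). Fix $\delta>0$, and consider a list of equations $z_{a_1}+z_{a_2}+z_{a_3}=r$ over $\mathbb F_2$, each in three distinct unknowns. It is NP-hard to decide whether some assignment satisfies a fraction $1-\delta$ of the equations (Yes), or none satisfies more than $1/2+\delta$ (No).

List every equation in all six orders of its unknowns. The trilinear form
$$
\Theta(f_1,f_2,f_3)=\mathbb E\,(-1)^rf_1(a_1)f_2(a_2)f_3(a_3)
$$
is then symmetric. In the No case, $|\Theta(f,f,f)|\le2\delta$ for all $\pm1$-valued $f$, where the lower bound follows by replacing $f$ with $-f$. Because the three unknowns are distinct, the bound extends to $[-1,1]$-valued $f$.

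For $\epsilon\in\{\pm1\}^3$, put $g_\epsilon=\frac13\sum_j\epsilon_jf_j$. The polarization identity
$$
\Theta(f_1,f_2,f_3)=\frac{27}{48}\sum_\epsilon\epsilon_1\epsilon_2\epsilon_3\,\Theta(g_\epsilon,g_\epsilon,g_\epsilon)
$$
gives the bound $9\delta$ for real functions bounded by 1. Separating real and imaginary parts, we conclude that in the No case
$$
|\Theta(f_1,f_2,f_3)|\le72\delta\quad\text{for all complex }f_j\text{ with }|f_j|\le1. \tag{A.1}
$$

We combine one copy of the system for each check, following the direct-sum idea of Chan (2016). Order the support of each check $\alpha$ as $t_1(\alpha),t_2(\alpha),t_3(\alpha)$. Fix $\omega\in\mathbb F$ with $\chi(\omega)=-1$.

A *constraint* is a tuple $e=(e_\alpha)_\alpha$ containing one listed equation per check. There are $(q-1)\binom q3\le q^4$ checks, so the number $M$ of constraints is polynomial. The list has at least six entries, so $M\ge6k$.

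The variable $x_t(e)$ consists of the position $t$ and one component for each check $\alpha$. This component is the $j$th unknown of $e_\alpha$ if $t=t_j(\alpha)$, and it is the whole equation $e_\alpha$ if $\alpha_t=0$. Writing $r_\alpha$ for the right side of $e_\alpha$, set
$$
c_t(e)=\sum_{\alpha:\,t_1(\alpha)=t}\omega r_\alpha/\alpha_t .
$$

*The No case.* Fix a check $\alpha$, and condition on $e_\beta$ for all $\beta\ne\alpha$. Then $x_{t_j(\alpha)}(e)$ depends only on the $j$th unknown of $e_\alpha$. Moreover, $\chi(\sum_t\alpha_tc_t(e))$ equals $(-1)^{r_\alpha}$ times a fixed sign. So (A.1) gives (2.2).

*The Yes case.* Let $z$ satisfy a fraction $1-\delta$ of the equations. For a check $\alpha$ and a satisfied equation $\ell=(a_1,a_2,a_3;r)$, consider the values
$$
\omega(z_{a_1}+r)/\alpha_{t_1},\qquad\omega z_{a_2}/\alpha_{t_2},\qquad\omega z_{a_3}/\alpha_{t_3}
$$
at the positions $t_j=t_j(\alpha)$. This triple is annihilated by $\alpha$. The restrictions of $\Lambda$ to the three positions fill the two-dimensional space annihilated by $\alpha$, so the triple extends to some $\lambda^{\alpha,\ell}\in\Lambda$. For unsatisfied $\ell$, put $\lambda^{\alpha,\ell}=0$.

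For a variable $x$ at position $t$, define $\sigma(x)$ as a sum over the checks. The term for $\alpha$ is $\omega z_a/\alpha_t$ if the corresponding component of $x$ is an unknown $a$, and it is $\lambda^{\alpha,\ell}(t)$ if that component is an equation $\ell$. Put $\lambda_e=\sum_\alpha\lambda^{\alpha,e_\alpha}$.

If $e_\alpha$ is satisfied, the term for $\alpha$ in $\sigma(x_t(e))$ equals $\lambda^{\alpha,e_\alpha}(t)$, plus $\omega r_\alpha/\alpha_t$ when $t=t_1(\alpha)$. Hence (2.1) holds whenever all the $e_\alpha$ are satisfied. By a union bound, this fails for at most a fraction $q^4\delta$ of the constraints. ∎

## References

N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

S. Anzai and H. Hino. Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849, 2026.

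A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures & Algorithms*, 14(1), 1999.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM*, 63(3), 2016.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

I. Dinur, D. Steurer, and T. Vidick. A parallel repetition theorem for entangled projection games. *Computational Complexity*, 24, 2015.

G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42, 1981.

D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29, 1981.

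U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

J. Gillenwater, A. Kulesza, E. Fox, and B. Taskar. Expectation-maximization for learning determinantal point processes. In *NIPS*, 2014.

E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *COLT*, 2022. arXiv:2205.12377.

F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233, 2003.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

T. Kawashima and H. Hino. Minorization-maximization for learning determinantal point processes. *Transactions on Machine Learning Research*, 2023.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5, 2012.

N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20(4), 2000.

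O. Macchi. The coincidence approach to stochastic point processes. *Advances in Applied Probability*, 7(1), 1975.

Z. Mariet and S. Sra. Fixed-point algorithms for learning determinantal point processes. In *ICML*, 2015. arXiv:1508.00792.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2), 1995.

J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. In *ICML*, 2017.
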